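# Global Interpretability of Free Binary Decision Diagrams: A Deterministic Subexponential-Time Equivalence Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Explaining a free binary decision diagram (FBDD) globally amounts to deciding whether two read-once branching programs compute the same function. This problem has had a randomized polynomial-time algorithm since 1980. To our knowledge, no deterministic $2^{o(n)}$-time algorithm was known, even for diagrams of size polynomial in the number $n$ of features. We give one that runs in time $2^{O(n/\log n)}$, and in time $2^{o(n)}$ for all sizes $2^{n^{o(1)}}$, with no assumption on the variable orders. It rests on two insights: (i) a comparison of two diagrams can be replaced by a comparison of two restrictions of one of them; and (ii) these replacements can be timed so that only logarithmically many blocks of fixed features are ever waiting to be read. Global sufficiency, minimum global sufficient reasons, global redundancy and global necessity can all be decided within the same time. Under the Exponential Time Hypothesis, minimum local sufficient reasons and local redundancy cannot. For counting completions the comparison is reversed: the local query is tractable, and the global one is #P-hard.

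## 1 Introduction

One way to assess the interpretability of a model is to ask how hard it is to compute its explanations (Barceló et al., 2020). Bassan, Amir and Katz (2024) used this approach to compare *local* explanations, which concern one input, with *global* explanations, which concern all inputs. They found that a global explanation can be easier to obtain than a local one. Their sharpest example is the class of FBDDs, for which they list five global queries as solvable in polynomial time.

Their algorithms enumerate pairs of root-to-leaf paths. This takes polynomial time on a decision tree, but an FBDD may have exponentially many paths. For general FBDDs, four of the five queries turn out to be equivalent to the following problem.

> **EQ (FBDD Equivalence)**
> **Input:** Two FBDDs $f$ and $g$ over $n$ features.
> **Output:** *Yes* if they compute the same function, and *No* otherwise.

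Blum, Chandra and Wegman (1980) placed EQ in coRP by evaluating multilinear extensions at a random point. It has since become a textbook example of a problem with an efficient randomized algorithm and no known efficient deterministic one. It is also an open entry in the knowledge compilation map (Darwiche and Marquis, 2002).

The difficulty is that each diagram chooses its own variable order, adaptively. A joint simulation must remember every value that one diagram has read and the other has not, and there can be $\Omega(n)$ such values. One can instead test the read-twice program $f\oplus g$ for satisfiability, which takes time $\mathrm{poly}\cdot 2^{63n/64}$ (Nagao et al., 2017). Under the Exponential Time Hypothesis (ETH), no general read-twice satisfiability algorithm can reach $2^{o(n)}$. Even deciding whether one FBDD *implies* another is that hard.

**Our contributions.** We show that equivalence can be decided in deterministic subexponential time.

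**Theorem 1.** *Given two FBDDs over $n\ge2$ features, of total size $s\le n^{\lambda}$ with $\lambda\ge 1$, a deterministic algorithm decides EQ in time*
$$\mathrm{poly}(s)\cdot 2^{O\left(n\log(2\lambda)/\log n\right)}.$$
*If the diagrams differ, it returns an input on which they differ. The implied constants are absolute, and $\lambda$ may depend on $n$.*

The time is $2^{O(n/\log n)}$ for polynomial size, and $2^{o(n)}$ whenever $s=2^{n^{o(1)}}$. Whether EQ is in polynomial time remains open. We then revisit the comparison of local and global explanations.

1. **Global sufficiency, redundancy and necessity.** The four global decision queries are polynomial-time equivalent to EQ, and they inherit the bound of Theorem 1.
2. **Local sufficiency and redundancy.** Under ETH, minimum local sufficient reasons and local redundancy have no $2^{o(n)}$-time algorithms. The advantage of global explanations therefore holds for general FBDDs and deterministic algorithms.
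3. **Completion count.** The global count is #P-hard. Its tractability does not extend from trees to FBDDs unless P = NP.

The body of the paper gives the definitions and outlines the arguments. Complete proofs are in the appendix.

## 2 Preliminaries

**Complexity assumptions.** Theorem 1 is unconditional. We use ETH only for lower bounds, through the following consequence: 3-SAT with $m$ clauses has no deterministic $2^{o(m)}$-time algorithm (Impagliazzo et al., 2001). By the textbook reduction, Vertex Cover then has no $2^{o(|V|+|E|)}$-time algorithm. Logarithms are in base two.

**Setting.** The features are $[n]=\{1,\dots,n\}$ and take Boolean values. For a partial assignment $\alpha$, we write $f|_\alpha$ for the restriction of $f$.

An FBDD is a rooted acyclic graph. Each inner node tests a feature and has one outgoing edge for each value. Each sink carries a class label, and no path tests a feature twice. The size is the number of nodes. Theorem 1 allows arbitrary class labels. For the explainability queries, the labels are $0$ and $1$.

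**Uniform diagrams.** An FBDD is *uniform* if, for each node $u$, all paths from the root to $u$ test the same set $X_u$ of features before reaching $u$, and $X_u=[n]$ at the sinks. Inserting dummy tests makes any FBDD uniform, and increases its size by a factor of at most $2n+1$ (Appendix A).

## 3 Local and Global Explanation Forms

We use the queries of Bassan et al. (2024). Each local query receives a model $f$ and an input $\mathbf x$. Its global version, marked by the prefix G, receives no $\mathbf x$.

**Sufficient reasons.** A set $S\subseteq[n]$ is sufficient at $\mathbf x$ if $f(\mathbf x_S;\mathbf z_{\bar S})=f(\mathbf x)$ for every $\mathbf z$. It is globally sufficient if it is sufficient at every $\mathbf x$.

> **CSR / G-CSR:** Is a given set sufficient?
> **MSR / G-MSR:** Is there a sufficient set of size at most a given integer?

**Necessary and redundant features.** A feature is necessary at $\mathbf x$ if it lies in every set sufficient at $\mathbf x$. It is redundant at $\mathbf x$ if deleting it from a sufficient set always leaves a sufficient set. The global notions require the property at every $\mathbf x$.

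> **FN / G-FN:** Is a given feature necessary?
> **FR / G-FR:** Is a given feature redundant?

**Counting completions.** The last query measures how close a given set $S$ is to being sufficient.

> **CC / G-CC:** Compute $\Pr[f(\mathbf x_S;\mathbf z_{\bar S})=f(\mathbf x)]$ for uniform $\mathbf z$. In the global version, $\mathbf x$ is also uniform and is independent of $\mathbf z$.

## 4 Properties of FBDD Comparisons

Fix two uniform FBDDs $f,g$ with $N$ nodes in total, and fix an ordering of their edges. Put
$$k=12\lceil\log N\rceil .$$
We describe a search space for EQ, and then show that a small part of it suffices.

### 4.1 Passing and Forking

A *configuration* is a pair $C=(w,\rho)$. Here $w$ is a node of either diagram, and $\rho$ is a partial assignment whose domain is disjoint from $X_w$. It holds values that have been fixed but not yet read. The *scope* of $C$ is $K=X_w\cup\operatorname{dom}\rho$.

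The configuration computes a function $[C]$ of the features outside $K$: start at $w$, and answer each test from $\rho$ or from the input. If $\alpha$ assigns features outside $K$, we write $C|\alpha=(w,\rho\cup\alpha)$. This configuration computes $[C]|_\alpha$.

Let $G(C)$ be the graph of nodes and edges reachable from $w$ by paths consistent with $\rho$. Every path in $G(C)$ from $w$ to a node $v$ defines an assignment to $X_v\setminus K$. Advancing to $v$ gives the configuration
$$C_v=(v,\ \rho\text{ with the features of }X_v\text{ deleted}).$$
Its scope is $K\cup X_v$, and
$$[C_v]=[C]|_\alpha\quad\text{for the assignment $\alpha$ of every path from $w$ to $v$ in }G(C).\tag{1}$$

For each node $v\ne w$ of $G(C)$, call its first incoming edge in $G(C)$ a *tree edge*. The tree edges form a spanning tree rooted at $w$. Let $\tau_v$ be the assignment of the tree path to $v$.

**Definition 1.** The *segment* of a non-tree edge from $u$ to $v$ is the triple $(Z,\alpha,\alpha')$, where

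- $Z=X_v\setminus K$;
- $\alpha$ is the assignment of the tree path to $u$ followed by this edge;
- $\alpha'=\tau_v$.

Both assignments have domain $Z$. The two paths separate at a node whose feature is not fixed by $\rho$, so $Z\neq\emptyset$.

**Definition 2.** A *state* is an ordered pair $(C,D)$ of configurations with the same scope. Each non-tree edge of $G(C)$, with head $v$ and segment $(Z,\alpha,\alpha')$, gives two successor states:
$$\textbf{pass: }\ (D|\alpha,\ C_v),\qquad\qquad\textbf{fork: }\ (D|\alpha,\ D|\alpha').$$
The state is *valid* if $[C]=[D]$. It is *refuted* if $[C](\tau_v)\ne[D](\tau_v)$ for some sink $v$ of $G(C)$.

A pass advances $C$ and hands the lead to $D$. A fork discards $C$ and compares two restrictions of $D$. Successors can be listed, and refutation tested, in polynomial time. The initial state $\sigma_0$ consists of the two roots with empty assignments. It is valid exactly when $f\equiv g$.

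**Proposition 1.** *Every successor of a valid state is valid. An input that distinguishes the configurations of a successor yields, in polynomial time, one that distinguishes those of the original state.*

**Proposition 2.** *If a state is invalid and not refuted, then for some non-tree edge **both** successors are invalid.*

### 4.2 Few Segments Remain Unread

Suppose that $f\not\equiv g$. Starting at $\sigma_0$, repeatedly take the first edge supplied by Proposition 2, and either pass or fork. Stop at a refuted state. We call the resulting sequence $\sigma_0,\dots,\sigma_T$ a *run*.

Step $i$ leads from $\sigma_{i-1}$ to $\sigma_i$. Denote its segment by $(Z_i,\alpha_i,\alpha_i')$ and the head of its edge by $v_i$. The sets $Z_i$ are nonempty and disjoint, so every run ends with $T\le n$.

For $i\le t$, segment $i$ is *live* at time $t$ if $Z_i\not\subseteq X_w$ for at least one of the two nodes $w$ of $\sigma_t$. Let $L_t$ be the set of live indices. The free choice between passing and forking lets us keep this set small.

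**Theorem 2.** *If $f\not\equiv g$, then some run satisfies $|L_t|\le k$ at every time $t$.*

*Proof Sketch.* Choose each move by a fair coin. If step $i$ is a pass and step $i+1$ is a fork, both configurations are then at $v_i$. From that point on, the run visits only nodes that have read $Z_i$. So, for a fixed node $w$, each segment not contained in $X_w$ has a constant chance of excluding $w$ from the rest of the run. The run is therefore exponentially unlikely to arrive at $w$ with many unread segments. A union bound over the $N$ nodes completes the proof (Appendix B).

The coins serve only to prove that the run exists. The algorithm does not use them.

### 4.3 Short Descriptions of States

Theorem 2 bounds the number of live segments, but a single segment may contain $\Omega(n)$ features. There are two ways to describe a segment. We can write out its assignments, or we can name its edge and describe the segments that were live when it was created. Combining the two gives short descriptions.

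**Theorem 3.** *For every integer $c\ge1$, one can construct a set $\mathcal S_c$ of states, containing $\sigma_0$, in deterministic time*
$$2^{\,2n/c\;+\;O\left(k^2\binom{k+c}{c}\right)},\tag{2}$$
*such that $\mathcal S_c$ contains every state of every run with $\max_t|L_t|\le k$.*

*Proof Sketch.* Expand the second kind of description to depth $c$. This produces $c$ disjoint layers of segments, so some layer has at most $n/c$ features in total. Write that layer out and derive the shallower ones from it. Each segment is live during an interval of time, which limits the number of segments involved to $\binom{k+c}{c}$ (Appendix C).

**Algorithm 1: FBDD Equivalence**

1. Make $f$ and $g$ uniform, and construct $\mathcal S_c$.
2. Find all states reachable from $\sigma_0$ by passes and forks that stay in $\mathcal S_c$, trying every non-tree edge.
3. Return *No* if one of these states is refuted, and *Yes* otherwise.

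If $f\equiv g$, Proposition 1 shows that no refuted state is reached. Otherwise, Theorems 2 and 3 show that one is reached. For diagrams of polynomial size, $k=O(\log n)$. Taking $c$ to be a small multiple of $\log n$ then gives $\binom{k+c}{c}\le\sqrt n$, and (2) becomes $2^{O(n/\log n)}$. Appendix D proves Theorem 1 for all sizes.

## 5 The Computational Complexity of Interpreting FBDDs

Table 1 collects the consequences for explanations.

**Table 1.** Queries on FBDDs of polynomial size. Bold entries are proved here, and † marks a bound that assumes ETH. The other entries are due to Barceló et al. (2020) and Huang et al. (2023).

| Query | Local | Global |
|---|---|---|
| CSR | PTIME | **equivalent to EQ; time $2^{O(n/\log n)}$** |
| MSR | NP-complete; **not in time $2^{o(n)}$** † | **equivalent to EQ; time $2^{O(n/\log n)}$** |
| FR | coNP-complete; **not in time $2^{o(n)}$** † | **equivalent to EQ; time $2^{O(n/\log n)}$** |
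| FN | PTIME | **equivalent to EQ; time $2^{O(n/\log n)}$** |
| CC | PTIME | **#P-hard; not in time $2^{o(n)}$** † |

### 5.1 The Globally Interpretable Case

**Theorem 4.** *On FBDDs of polynomial size, G-CSR, G-MSR, G-FR and G-FN can be decided deterministically in time $2^{O(n/\log n)}$. Under ETH, MSR and FR cannot be decided in time $2^{o(n)}$.*

This follows from Theorem 1 and the next two propositions, which are proved in Appendix E.

**Proposition 3.** *For FBDDs, each of G-CSR, G-MSR, G-FR and G-FN reduces in polynomial time to at most $n$ instances of EQ, each with at most $n$ features. Conversely, EQ reduces in polynomial time to each of these queries.*

**Proposition 4.** *Under ETH, neither MSR nor FR has a $2^{o(n)}$-time algorithm on FBDDs of size $O(n^2)$. The same holds for deciding whether one such FBDD implies another.*

Proposition 3 also gives randomized polynomial-time algorithms for the four global queries, by Blum et al. (1980). Theorem 4 separates local from global explanations without randomness in either the algorithm or the assumption.

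The upper bound extends to decision-DNNFs, which add conjunctions over disjoint sets of features to FBDDs. A decision-DNNF of size $s$ can be converted into an equivalent FBDD in time $s^{O(\log s)}$ (Beame et al., 2013). Applying Theorem 1 with $\lambda=O(\log n)$ gives the following.

**Corollary 1.** *For decision-DNNFs of polynomial size, equivalence and the four global decision queries can be decided deterministically in time $2^{O(n\log\log n/\log n)}$.*

### 5.2 The Locally Interpretable Case

A fork preserves the existence of a disagreement, but need not preserve the number of disagreements. Counting them is in fact hard.

**Proposition 5.** *G-CC is #P-hard for FBDDs, even if $S$ omits only one feature. Under ETH, it has no $2^{o(n)}$-time algorithm on FBDDs of size $O(n)$.*

*Proof Sketch.* If $S$ omits only the feature tested at the root, the count determines the size of the intersection of the two subdiagrams. With different variable orders, this intersection can encode the solutions of a 3-CNF formula (Appendix E).

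## 6 Related Work

EQ is known to be in polynomial time when the variable orders are restricted. Fortune et al. (1978) handle the case in which one diagram has a fixed order. Gergov and Meinel (1994) and Sieling and Wegener (1995) handle diagrams that share an adaptive order. More recently, Berkholz and Micun (2026) gave a polynomial-time test for structured d-DNNFs with different variable trees, and they report that it also follows from independent work of de Colnet and Szeider. In that setting each circuit still follows one fixed decomposition of its variables.

Several of our ingredients have precedents. Comparing every path to a node with one representative path underlies the algorithm of Fortune et al. A linear-algebraic version appears in identity testing for sums of read-once oblivious algebraic branching programs (Gurjar et al., 2017). Replacing a configuration by a presumably equivalent one, to keep two machines close, goes back to work on pushdown automata (Valiant, 1974). Lemma 1 below is a form of the binomial bound on weak coloring numbers of Grohe et al. (2018). Our reductions from 3-SAT adapt the standard proof that implication between differently ordered diagrams is hard, a result of Fortune et al.

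The main new ingredient is Theorem 2, which keeps the two sides of a comparison close for arbitrary adaptive orders. Theorem 3 turns that closeness into a running time.

## 7 Conclusion

We have shown that equivalence of read-once branching programs can be decided in deterministic subexponential time. Under ETH, this makes global feature selection and global redundancy strictly easier than their local versions for general FBDDs.

A polynomial-time algorithm for any of the four global decision queries would fully derandomize the test of Blum, Chandra and Wegman. In our argument, the loss comes from long live segments whose values depend on segments that have already been read. Controlling this dependence is a natural route to a faster algorithm.

# Appendix

Appendix A treats uniform diagrams and the two moves. Appendices B and C prove Theorems 2 and 3, and Appendix D derives Theorem 1. Appendix E contains the reductions for the explainability queries.

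## A Uniform Diagrams and Proofs of Propositions 1 and 2

**Making a diagram uniform.** Delete the unreachable nodes. If the root is a sink, place a chain of $n$ dummy tests above it. A dummy test is a node whose two edges have the same head.

Otherwise, for each inner node $u$, let $X_u$ be the set of features tested before $u$ on *some* path from the root. Put $X_u=[n]$ at the sinks. If $u$ tests $i$, then $i\notin X_u$ by the read-once property. Every edge from $u$ to $v$ satisfies $X_u\cup\{i\}\subseteq X_v$. On this edge, insert one dummy test for each feature of $X_v\setminus(X_u\cup\{i\})$.

The new diagram is uniform and computes the same function. At most $n$ nodes are added per edge.

**Proof of Proposition 1.** If $[C]=[D]$, then (1) gives
$$[D]|_\alpha=[C]|_\alpha=[C_v]=[C]|_{\alpha'}=[D]|_{\alpha'},$$
so both successors are valid.

If $\mathbf z$ distinguishes the configurations of the pass successor, then $\alpha\cup\mathbf z$ distinguishes $C$ from $D$. If $\mathbf z$ distinguishes those of the fork successor, then $[D]$ takes different values at $\alpha\cup\mathbf z$ and $\alpha'\cup\mathbf z$. By (1), $[C]$ takes the same value at both. One of these two inputs therefore distinguishes $C$ from $D$. ∎

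**Proof of Proposition 2.** Let the state be $(C,D)$. Call a node $u$ of $G(C)$ *bad* if $[C]|_{\tau_u}\ne[D]|_{\tau_u}$. The root of $G(C)$ is bad because the state is invalid. No sink is bad because the state is not refuted. Choose a bad node $u$ with $|X_u|$ maximum.

For an edge leaving $u$ in $G(C)$, let $\alpha$ be the assignment of the tree path to $u$ followed by that edge. Some such edge satisfies
$$[C]|_\alpha\ne[D]|_\alpha .$$
Indeed, if the feature tested at $u$ is already fixed in $C$, there is a single edge and $\alpha=\tau_u$. Otherwise both edges are present, and two different functions still differ after one of the two values of this feature is substituted.

Let $v$ be the head of this edge. Since $|X_v|>|X_u|$, the node $v$ is not bad. Hence $\alpha\ne\tau_v$, so the edge is not a tree edge. With $\alpha'=\tau_v$, we obtain
$$[D]|_\alpha\ \ne\ [C]|_\alpha=[C_v]=[C]|_{\alpha'}=[D]|_{\alpha'}.$$
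Both successors are invalid. ∎

## B Proof of Theorem 2

Each node of $\sigma_t$ is a node of $\sigma_{t-1}$ or a descendant of one, and the sets $X_w$ grow along edges. This gives the first of two facts.

**(F1)** If both nodes of some state of a run have read all of $Z_i$, then so have both nodes of every later state. In particular, $L_t\subseteq L_{t-1}\cup\{t\}$.

**(F2)** If step $i$ is a pass and step $i+1$ is a fork, then $Z_i\subseteq X_w$ for every node $w$ of every state $\sigma_t$ with $t\ge i+1$.

To see (F2), note that after the pass the second configuration is at $v_i$. The fork produces two restrictions of that configuration, so both nodes of $\sigma_{i+1}$ equal $v_i$. Now use $Z_i\subseteq X_{v_i}$ and (F1).

Let $\xi_1,\xi_2,\dots$ be an infinite sequence of independent uniform elements of $\{\text{pass},\text{fork}\}$. Consider the run that uses $\xi_i$ at step $i$. The edge of each step is selected before its move. Thus $\xi_1,\dots,\xi_{i-1}$ determine whether step $i$ takes place and, if so, the set $Z_i$.

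Put $q=3\lceil\log N\rceil$, and fix a node $w$ of either diagram. Call an index $i$ *foreign to $w$* if step $i$ takes place and $Z_i\not\subseteq X_w$. Let $i_1$ be the first foreign index, and let $i_{j+1}$ be the first foreign index that is at least $i_j+2$, as long as these exist.

Let $E_{w,j}$ be the event that $i_1,\dots,i_j$ exist and
$$(\xi_{i_a},\xi_{i_a+1})\ne(\text{pass},\text{fork})\qquad\text{for all }a\le j,$$
with $E_{w,0}$ the certain event. For each $i$, the event $E_{w,j-1}\cap\{i_j=i\}$ is determined by $\xi_1,\dots,\xi_{i-1}$, because all the earlier pairs of coins have indices below $i$. The pair $(\xi_i,\xi_{i+1})$ is independent of this event. Summing over $i$ gives
$$\Pr[E_{w,j}]\le\tfrac34\Pr[E_{w,j-1}].$$
Consequently,
$$\Pr\Big[\bigcup_wE_{w,q}\Big]\le N\left(\tfrac{27}{64}\right)^{\lceil\log N\rceil}<1 .$$
Fix a coin sequence for which no event $E_{w,q}$ occurs.

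Let $w$ be a node of a state $\sigma_t$ in the resulting run. Suppose that at least $2q$ indices $i\le t$ are foreign to $w$. By construction, $i_j$ is among the first $2j-1$ foreign indices. Hence $i_q$ exists and $i_q+1\le t$.

Since $E_{w,q}$ fails, there is $j\le q$ such that step $i_j$ is a pass and step $i_j+1$ is a fork. Both steps take place by time $t$. By (F2), $Z_{i_j}\subseteq X_w$, which contradicts the choice of $i_j$.

Each of the two nodes of $\sigma_t$ therefore has fewer than $2q$ foreign indices up to time $t$. It follows that $|L_t|<4q=k$. ∎

## C Proof of Theorem 3

We first bound the number of segments on which a state depends within $c$ steps.

**Lemma 1.** *Consider a directed graph on a finite interval of integers, in which every arc leads to a smaller vertex and every out-degree is at most $k$. Suppose that*
$$j\to i\ \text{ and }\ i<i'<j\quad\Longrightarrow\quad i'\to i.\tag{3}$$
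*Then at most $\binom{k+c}{c}$ vertices are reachable from any given vertex by paths of length at most $c$, including the vertex itself.*

*Proof.* We use induction on $k+c$. Let $j$ be the starting vertex. If $c=0$ or $j$ has no outgoing arc, the count is one. Otherwise, let $z$ be the smallest out-neighbor of $j$.

By (3), every vertex of the interval $(z,j]$ has an arc to $z$. The subgraph induced on this interval thus has out-degree at most $k-1$, and it satisfies (3). A path from $j$ to a vertex above $z$ stays in this subgraph. Hence at most $\binom{k-1+c}{c}$ vertices above $z$ are reached.

Now take a path of length at most $c$ from $j$ to a vertex $y\le z$. Let $i$ be its first vertex that is at most $z$.

- If $i=z$, the rest of the path has length at most $c-1$.
- If $i<z$, the predecessor of $i$ is above $z$, and it is not $j$ by the choice of $z$. So the path has used at least two arcs on reaching $i$. By (3), there is an arc $z\to i$.

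In both cases, $y$ is within distance $c-1$ of $z$. There are at most $\binom{k+c-1}{c-1}$ such vertices. The two bounds add up to $\binom{k+c}{c}$. ∎

Next we show that a state can be recovered from its live segments.

**Lemma 2.** *Let $(w,\rho)$ be either configuration of a state $\sigma_t$ in a run, and let $K_t$ be its scope.*

1. *There are choices $\beta_i\in\{\alpha_i,\alpha_i'\}$, for $i\in L_t$, such that $\rho$ is $\bigcup_{i\in L_t}\beta_i$ with the features of $X_w$ deleted.*
2. $K_t=X_w\cup\bigcup_{i\in L_t}X_{v_i}$.

*Proof.* The scope $K_t$ is the disjoint union of $Z_1,\dots,Z_t$. We first prove (1) with all $i\le t$ in place of $i\in L_t$, by induction on $t$. A configuration of $\sigma_t$ either adds $\alpha_t$ or $\alpha_t'$ to a configuration of $\sigma_{t-1}$, or advances one to $v_t$. In the second case, the features of $X_{v_t}\supseteq Z_t$ are deleted, and either choice of $\beta_t$ works. An index $i\notin L_t$ has $Z_i\subseteq X_w$, so it can be omitted. This proves (1).

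By (1), $K_t=X_w\cup\bigcup_{i\in L_t}Z_i$. Since $Z_i\subseteq X_{v_i}\subseteq K_i\subseteq K_t$, statement (2) follows. ∎

**Descriptions.** Put $M=\binom{k+c}{c}$. A *record* is a pair of assignments with a common domain.

Given a list of records, an *expression* names a node $w$ and at most $k$ assignments from the list, with disjoint domains. Each assignment is named by a record number and one bit. The value of the expression is the configuration $(w,\rho)$, where $\rho$ is the union of these assignments with the features of $X_w$ deleted.

A *description* starts from the empty list. It consists of at most $\min(M,n)$ instructions, each of which appends a record, followed by two expressions. There are two kinds of instruction.

- An **explicit** instruction names a node $v$, a set $U$ of at most $k+1$ nodes, and two assignments to $Z=X_v\setminus\bigcup_{u\in U}X_u$. It appends these two assignments.
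- A **derived** instruction gives an expression over the current list, with value $C$, and names a non-tree edge of $G(C)$. It appends the two assignments of that edge's segment.

We require that the sets $Z$ of the explicit instructions have total size at most $n/c$, and that the values of the two final expressions have the same scope. These two values form the state described. Let $\mathcal S_c$ be the set of all states that have a description. It contains $\sigma_0$, which needs no instructions.

**Constructing $\mathcal S_c$.** Apart from the explicitly written assignments, each instruction or final expression takes $O(k\log N)=O(k^2)$ bits, since $n<N$. This information determines the domains of the explicit assignments, and those assignments take at most $2n/c$ further bits in total.

The number of candidate descriptions is therefore at most $2^{2n/c+O(k^2M)}$. Each can be checked and evaluated in time $\mathrm{poly}(N)=2^{O(k)}$. Enumerating them gives the bound (2).

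**Every required state has a description.** Let $\sigma_t$ belong to a run in which all live sets have size at most $k$. Form a directed graph on $\{1,\dots,t+1\}$, with an arc $j\to i$ whenever $i\in L_{j-1}$. The vertex $t+1$ stands for the state $\sigma_t$, and the other vertices stand for segments.

All arcs lead to smaller vertices, and the out-degree is at most $k$. If $i\in L_{j-1}$ and $i<i'<j$, then (F1) gives $i\in L_{i'-1}$. Thus (3) holds.

For $1\le d\le c$, let $\Lambda_d$ be the set of vertices at distance exactly $d$ from $t+1$. These layers are disjoint and may be empty. The sets $Z_i$ are also disjoint, so some $d$ satisfies
$$\sum_{i\in\Lambda_d}|Z_i|\le n/c.$$
Put $I=\Lambda_1\cup\dots\cup\Lambda_d$. By Lemma 1, $|I|\le M$, and also $|I|\le t\le n$. We produce the records $(\alpha_i,\alpha_i')$ for $i\in I$ in increasing order of $i$.

- Suppose $i\in\Lambda_d$. We have $Z_i=X_{v_i}\setminus K_{i-1}$. By Lemma 2(2), $K_{i-1}$ is a union of at most $k+1$ sets $X_u$. An explicit instruction produces the record.
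- Suppose $i\in I\setminus\Lambda_d$. Every index in $L_{i-1}$ is smaller than $i$ and lies within distance $d$ of $t+1$, so its record is already in the list. By Lemma 2(1), some expression gives the first configuration of $\sigma_{i-1}$. A derived instruction that names the edge of step $i$ produces the record.

Finally, $L_t=\Lambda_1\subseteq I$. Lemma 2(1) then provides expressions for both configurations of $\sigma_t$. Hence $\sigma_t\in\mathcal S_c$. ∎

## D Proof of Theorem 1

**Correctness.** If $f\equiv g$, every state reached by Algorithm 1 is valid, by Proposition 1. A valid state is not refuted, so the algorithm returns *Yes*.

If $f\not\equiv g$, Theorem 2 gives a run with at most $k$ live segments at all times. By Theorem 3, this run stays in $\mathcal S_c$. The algorithm reaches its last state, which is refuted, and returns *No*. A refuted state comes with a distinguishing assignment. Applying Proposition 1 backwards along the search path turns it into an input on which $f$ and $g$ differ.

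**Running time.** A state has at most $4N$ successors and can be written in $O(n+\log N)$ bits. If $\mathcal S_c$ is stored as a sorted list, the search takes time $|\mathcal S_c|\cdot\mathrm{poly}(N)$. The total time is thus bounded by (2). It remains to choose $c$.

We may take $\lambda$ to be the least positive integer with $s\le n^\lambda$, since rounding $\lambda$ up increases $\log(2\lambda)$ by a factor of at most two. After the diagrams are made uniform, $N\le(2n+1)s\le n^{4\lambda}$. Hence $k\le60\lambda\log n$. Put
$$\mu=\log(2\lambda)\ge1,\qquad c=\left\lfloor\frac{\log n}{32\mu}\right\rfloor .$$

If $c=0$, then $n<32n\mu/\log n$. In this case, we compare the diagrams on all $2^n$ inputs, which meets the stated bound.

Otherwise $\lambda\le n^{1/32}$ and $c\ge\log n/(64\mu)$. Since $\mu\le2\lambda$, we have $k/c\le7680\lambda^2$, and so
$$e(1+k/c)\le2^{13}(2\lambda)^2.$$
The inequality $\binom{k+c}{c}\le(e(1+k/c))^c$ now gives
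$$\log\binom{k+c}{c}\le c(13+2\mu)\le15c\mu\le\tfrac12\log n.$$
The exponent in (2) is therefore at most
$$\frac{128\,n\mu}{\log n}+O\big(n^{9/16}\log^2n\big)=O\!\left(\frac{n\log(2\lambda)}{\log n}\right).\qquad∎$$

## E Proofs of Propositions 3, 4 and 5

Write $\mathrm{ite}(y,a,b)$ for the diagram that tests a new feature $y$, and continues with $a$ if $y=1$ and with $b$ otherwise. It is an FBDD whenever $a$ and $b$ are.

**Proof of Proposition 3.** We use two results of Bassan et al. (2024, Theorem 1 and Proposition 4). First, a feature is necessary at $\mathbf x$ exactly when flipping it changes $f(\mathbf x)$. Second, the features that are necessary at some input form the unique subset-minimal globally sufficient set $R$, and the globally redundant features are exactly those outside $R$. It follows that

- $i$ is globally redundant if and only if $f|_{x_i=0}\equiv f|_{x_i=1}$;
- $i$ is globally necessary if and only if $f|_{x_i=0}\equiv\neg f|_{x_i=1}$;
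- $S$ is globally sufficient if and only if $R\subseteq S$.

Restriction and negation do not increase the size of an FBDD. One equivalence test decides G-FR or G-FN. With $n$ tests we compute $R$, which decides G-CSR and G-MSR.

Conversely, let $f,g$ be FBDDs over $[n]$, and put $h=\mathrm{ite}(y,f,g)$. Each of the following holds exactly when $f\equiv g$:

- $y$ is globally redundant for $h$;
- $[n]$ is globally sufficient for $h$;
- $y$ is globally necessary for $\mathrm{ite}(y,f,\neg g)$.

For G-MSR, take two more features $u,z$, and put
$$h'=\mathrm{ite}(z,\ u\oplus x_1\oplus\dots\oplus x_n,\ h).$$
This adds $O(n)$ nodes. The function $h'$ depends on $u$ and on every $x_i$. It depends on $z$ because only one of its branches depends on $u$. It depends on $y$ exactly when $f\not\equiv g$. So it has a globally sufficient set of size at most $n+2$ if and only if $f\equiv g$. ∎

**Proof of Proposition 4.** *MSR.* Take a Vertex Cover instance with vertex set $V$, edges $e_0,\dots,e_{m-1}$, where $m\ge1$, and budget $\kappa\le|V|$. Use one feature for each vertex, and $|V|+m$ selector features.

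The diagram reads the selectors and computes their sum $j$ modulo $m$. It then returns $x_a\vee x_b$, where $e_j=\{a,b\}$. It has $n=2|V|+m$ features and size $O(n^2)$.

At the all-ones input, every vertex cover is sufficient. Conversely, let $S$ be sufficient with $|S|\le\kappa$. At least $m$ selectors lie outside $S$, so every value of $j$ occurs in some completion. If $S$ missed both ends of an edge, a completion could select that edge and set both ends to zero. Thus $S\cap V$ is a vertex cover. A $2^{o(n)}$-time algorithm for MSR would therefore contradict ETH.

*Implication.* Let $\varphi$ be a 3-CNF formula with $m$ clauses. Use one feature for each literal occurrence, and call an occurrence *selected* if its feature is zero. Define two functions:

- $A=1$ if some variable has both a selected positive occurrence and a selected negative occurrence;
- $B=1$ if every clause has a selected occurrence.

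Both have FBDDs of size $O(m)$. For $A$, read the occurrences grouped by variable, and for $B$, read them grouped by clause. The formula $\varphi$ is satisfiable exactly when some input has $B=1$ and $A=0$, that is, when $B$ does not imply $A$.

*FR.* Put $h=\mathrm{ite}(y,\neg A,\neg B)$, and consider the all-ones input, at which $h=1$. By definition, $y$ fails to be redundant exactly when there is a set $S$ of occurrences such that $S\cup\{y\}$ is sufficient and $S$ is not. Equivalently, on the subcube $\{\mathbf x:\mathbf x_S=\mathbf 1\}$, the function $A$ is always zero and $B$ is somewhere one.

Such a subcube contains an input with $B=1$ and $A=0$. Conversely, given such an input, let $S$ be its set of ones. Every point of the corresponding subcube selects a subset of the same occurrences, so $A$ is zero throughout it.

Hence $y$ is redundant if and only if $\varphi$ is unsatisfiable. The last two reductions use at most $3m+1$ features, so the bounds follow from ETH. ∎

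**Proof of Proposition 5.** Let $\varphi$ be a 3-CNF formula with $m$ clauses, in which every variable occurs. Give each occurrence its own copy of its variable. Let $a$ check that the copies satisfy all clauses, and let $b$ check that all copies of each variable agree. Both functions have FBDDs of size $O(m)$. The models of $a\wedge b$ are in bijection with those of $\varphi$.

Put $h=\mathrm{ite}(y,a,b)$, and let $S$ contain every feature except $y$. Resampling $y$ changes its value with probability $1/2$, so the global completion count is
$$1-\tfrac12\Pr[a\ne b]\;=\;1-\tfrac12\Pr[a=1]-\tfrac12\Pr[b=1]+\Pr[a=b=1].$$
The probabilities $\Pr[a=1]$ and $\Pr[b=1]$ can be computed in polynomial time, by averaging from the sinks to the root. One G-CC query therefore gives the number of models of $\varphi$. This proves #P-hardness. Since $h$ has $O(m)$ features and linear size, it also proves the bound under ETH. ∎
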